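\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}

\title{A Direct Proof of Gray-Box Distributed $\mathcal{H}_2$ Synthesis,\\
with a Correction for One-Way Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nestor and Teng (2026) gave neighborhood-sized linear matrix inequalities (LMIs)
for the $\mathcal{H}_2$ state-feedback control of a partially known linear
network, based on input-state data with quadratically bounded noise and a norm
bound on the unknown parameters. We give a short, self-contained proof of their
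synthesis theorem. Evaluating each agent's LMI at one vector, built from the
current state, the next state and the output, yields the local Lyapunov
inequality directly. For bidirectional couplings, we obtain the theorem as
originally stated. For general directed couplings, we obtain it after correcting
the index set of one sum. The correction is needed: without it, the LMIs accept
an unstable closed loop on a three-node cycle.
\end{abstract}

\noindent\textbf{Keywords:} data-driven control, distributed synthesis,
gray-box models, $\mathcal{H}_2$ performance, linear matrix inequalities

\section{Introduction}

In a large network of dynamical systems, it is desirable for each agent to
compute its own feedback gain by exchanging information with its neighbors. The
agent may know only part of its dynamics and have to rely on a noisy experiment
for the rest. \citet{NT} address both difficulties. Their main theorem, in
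Section~3.3 of their paper, states that any solution of a family of local LMIs
provides a separable Lyapunov certificate, and hence a stabilizing controller
with a guaranteed $\mathcal{H}_2$ bound.

The original proof takes a detour through a dual inequality. Two Schur
complements and a congruence eliminate the output and state blocks of the LMI,
which introduces the inverse of an auxiliary matrix. The full-block S-procedure
then removes the uncertainty, and two more Schur complements restore the state
block. The validity of the multipliers and the passage from local to global
constraints are quoted from earlier papers. We show that the state block need
never be eliminated, and that the quoted steps can each be replaced by one
displayed formula.

\subsection{Related Work}

The theorem joins two lines of research. Separable Lyapunov functions whose
local terms may increase were studied by \citet{JL}, and \citet{C12,C16} turned
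them into LMIs for distributed model-based design. The block-diagonal bounds
used to decouple those LMIs are due to \citet{C16}. The multipliers that merge
data with prior knowledge are due to \citet{BSA}, whose centralized design rests
on the full-block S-procedure \citep{S01}. Related data-driven designs combine
Schur complements with a matrix S-lemma; see \citet{WCM} for a single system and
\citet{Nak} for networks. We know of no proof of the theorem considered here
other than the original one.

The devices behind our proof are classical. Restricting a quadratic form to the
graph of the uncertainty is the elementary direction of the S-procedure.
Substituting the maximizer $p=E^{-1}x$ into $2p^\top x-p^\top Ep$ is the
variational view of the Schur complement \citep[Appendix~A.5.5]{BV}. Multiplying
an enlarged LMI by a factor containing the system matrix is familiar from
\citet{OBG}.

\subsection{Main Contributions}

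Our contribution is a simpler proof; the design method is that of \citet{NT}.
The chain of matrix transformations described above is replaced by the single
identity \eqref{eq:key}. Only the Lyapunov blocks are inverted, no dual
inequality is formed, and no result from the works above is invoked. Under the
original noise and parameter bounds, we recover the same gains, the same
certificates and the same $\mathcal{H}_2$ bound.

When all couplings are bidirectional, our LMIs coincide with the original ones.
Otherwise, one sum must run over the agents that subsystem $i$ influences,
instead of those that influence it. We prove that on every graph with a one-way
coupling, the uncorrected statement is false whenever its LMIs are feasible.
Thus our theorem contains the original statement wherever the latter is true.
The separate convergence result of \citet{NT} for their ADMM solver is not
treated here.

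\subsection{Notation}

We write $[v_j]_{j\in\mathcal I}$ for stacked vectors and
$\diag(E_j)_{j\in\mathcal I}$ for a block-diagonal matrix. The Euclidean and
Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. All matrices are real, and
those compared by $\prec$ or $\preceq$ are symmetric. We shorten the subscript
$\N_i$ of \citet{NT} to $i$ where no ambiguity results.

\section{Problem Formulation}

Let $\V$ be a finite set of subsystems. Each $i\in\V$ has a neighborhood
$\N_i\subseteq\V$ with $i\in\N_i$, and evolves according to
\begin{equation}\label{eq:sys}
x_i^{k+1}=A_ix_{\N_i}^k+B_iu_i^k+B_{d,i}d_i^k,\qquad
y_i^k=C_{y,i}x_{\N_i}^k+D_{y,i}u_i^k,
\end{equation}
where $x_{\N_i}=[x_j]_{j\in\N_i}$. We call the couplings \emph{bidirectional}
if $j\in\N_i$ always implies $i\in\N_j$. The global state $x$, disturbance $d$
and output $y$ are the stacked local signals. The selection matrices $T_i,W_i$
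are defined by $x_i=T_ix$ and $x_{\N_i}=W_ix$.

Under the feedback $u_i=K_ix_{\N_i}$, write the network as
$x^{k+1}=A_Kx^k+B_dd^k$, $y^k=C_Kx^k$, with $B_d=\diag(B_{d,i})_{i\in\V}$. We
seek gains that make $A_K$ stable and bound the squared $\mathcal{H}_2$ norm
$\sum_{k\ge0}\|C_KA_K^kB_d\|_F^2$ of $d\mapsto y$.

Partial model knowledge is expressed by
\begin{equation}\label{eq:lft}
\begin{bmatrix}A_i&B_i\end{bmatrix}
=\begin{bmatrix}I&\tilde\Delta_i\end{bmatrix}
\begin{bmatrix}A_i'&B_i'\\ C_{z,i}&D_{z,i}\end{bmatrix},
\end{equation}
where $\tilde\Delta_i=B_{w,i}\Delta_i$. The matrix $\Delta_i$ is unknown, while
$A_i'$, $B_i'$, $C_{z,i}$, $D_{z,i}$, $B_{w,i}$, $B_{d,i}$, $C_{y,i}$ and
$D_{y,i}$ are known.

An experiment of length $N$ is performed on \eqref{eq:sys}. For
$k=0,\dots,N-1$, let the samples $x_{\N_i}^k$, $x_i^{k+1}$, $u_i^k$ and $d_i^k$
form the columns of $X_{\N_i}$, $X_i^+$, $U_i$ and $D_i$. The first three
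matrices are measured, so agent $i$ can compute
\[
Z_i=C_{z,i}X_{\N_i}+D_{z,i}U_i,\qquad M_i=X_i^+-A_i'X_{\N_i}-B_i'U_i .
\]
By \eqref{eq:sys} and \eqref{eq:lft},
\begin{equation}\label{eq:data}
M_i-\tilde\Delta_iZ_i=B_{d,i}D_i .
\end{equation}
The two unknowns are bounded as follows.

\begin{assum}\label{as:noise}
For each $i$, a symmetric matrix $\Pi_i$ is known such that
$\begin{bmatrix}D_i&I\end{bmatrix}\Pi_i
\begin{bmatrix}D_i&I\end{bmatrix}^\top\succeq0$.
\end{assum}

\begin{assum}\label{as:prior}
For each $i$, a number $\bar\delta_i>0$ is known such that
$\Delta_i\Delta_i^\top\preceq\bar\delta_iI$.
\end{assum}

\begin{rem}
\citet{NT} also assume stabilizability, nonzero $B_i$, a rank condition on the
data, and negative definiteness of the upper-left block of $\Pi_i$. The proofs
below use none of these.
\end{rem}

\section{Main Results}

\subsection{Local $\mathcal{H}_2$ Conditions}

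The conclusion of the synthesis theorem is the set of inequalities in the
following lemma of \citet{NT}. We include the standard summation argument to
show what they guarantee. For a matrix $P_i$ acting on $x_i$, let
$\bar P_i=W_iT_i^\top P_iT_iW_i^\top$ be its extension by zero blocks to
$x_{\N_i}$, and define $\bar E_i$ from $E_i$ in the same way.

\begin{lem}\label{lem:h2}
Suppose that $P_i\succ0$, $K_i$, $\Theta_i$ and $\gamma_i>0$ satisfy, for all
$i\in\V$,
\begin{subequations}\label{eq:cert}
\begin{align}
(A_i+B_iK_i)^\top P_i(A_i+B_iK_i)-\bar P_i\qquad\qquad&\notag\\
{}+(C_{y,i}+D_{y,i}K_i)^\top(C_{y,i}+D_{y,i}K_i)&\prec\Theta_i,
\label{eq:certa}\\
\trace(B_{d,i}^\top P_iB_{d,i})&<\gamma_i^2,\label{eq:certb}\\
\sum_{j\in\V}W_j^\top\Theta_jW_j&\preceq0.\label{eq:certc}
\end{align}
\end{subequations}
Then $A_K$ is stable, and the squared $\mathcal{H}_2$ norm of $d\mapsto y$ is
less than $\sum_i\gamma_i^2$.\footnote{The original lemma displays $y$ as the
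sum of the $y_i$, but its proof uses $|y|^2=\sum_i|y_i|^2$. We therefore take
$y$ to be the stacked output.}
\end{lem}

\begin{proof}
Let $V(x)=\sum_ix_i^\top P_ix_i$. Evaluate \eqref{eq:certa} at $x_{\N_i}$, sum
over $i$ and use \eqref{eq:certc}. If $x\ne0$, then some $x_{\N_i}\ne0$, so
$V(A_Kx)+|C_Kx|^2<V(x)$. Hence $A_K$ is stable, and telescoping gives
$\sum_{k\ge0}|C_KA_K^kx|^2\le V(x)$ for all $x$. Summing over the columns $x$ of
$B_d$ bounds the squared norm by $\sum_i\trace(B_{d,i}^\top P_iB_{d,i})$, and
\eqref{eq:certb} applies.
\end{proof}

\subsection{Multipliers from Data and Prior Bounds}

Written out, the combined multipliers $\overline P_{\mathrm{com},i}$ of
\citet{NT} are the matrices
\begin{equation}\label{eq:mult}
\Psi_i=\tau_i\begin{bmatrix}M_i&B_{d,i}\\-Z_i&0\end{bmatrix}\Pi_i
\begin{bmatrix}M_i&B_{d,i}\\-Z_i&0\end{bmatrix}^\top
+\lambda_i\begin{bmatrix}\bar\delta_iB_{w,i}B_{w,i}^\top&0\\0&-I\end{bmatrix},
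\qquad\tau_i>0,\ \lambda_i\ge0 .
\end{equation}
We need just one property of them, the easy half of the characterization in
\citet{BSA}:
\begin{equation}\label{eq:valid}
\begin{bmatrix}I&\tilde\Delta_i\end{bmatrix}\Psi_i
\begin{bmatrix}I&\tilde\Delta_i\end{bmatrix}^\top\succeq0 .
\end{equation}
Indeed, by \eqref{eq:data} the left-hand side equals
\[
\tau_iB_{d,i}\begin{bmatrix}D_i&I\end{bmatrix}\Pi_i
\begin{bmatrix}D_i&I\end{bmatrix}^\top B_{d,i}^\top
+\lambda_iB_{w,i}\bigl(\bar\delta_iI-\Delta_i\Delta_i^\top\bigr)B_{w,i}^\top,
\]
and both terms are positive semidefinite by Assumptions~\ref{as:noise}
and~\ref{as:prior}.

\subsection{Distributed Controller Synthesis}

We can now state and prove the synthesis theorem. Given decision variables $E_j$
and $Y_i$, put
\[
E_{\N_i}=\diag(E_j)_{j\in\N_i},\qquad
J_i=\begin{bmatrix}A_i'E_{\N_i}+B_i'Y_i\\ C_{z,i}E_{\N_i}+D_{z,i}Y_i\end{bmatrix},
\qquad H_i=C_{y,i}E_{\N_i}+D_{y,i}Y_i .
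\]

\begin{thm}[Nestor and Teng, with the index set in \eqref{eq:lmie} corrected]
\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:prior} hold. Suppose that for every
$i\in\V$ there are $E_i\succ0$, $\Phi_i\succ0$, $\gamma_i>0$, $Y_i$, $F_i$,
$S_i=\diag(S_{ij})_{j\in\N_i}$ and a multiplier $\Psi_i$ of the form
\eqref{eq:mult} such that
\begin{subequations}\label{eq:lmi}
\begin{align}
\trace(\Phi_i)&<\gamma_i^2,\label{eq:lmia}\\
\begin{bmatrix}\Phi_i&B_{d,i}^\top\\ B_{d,i}&E_i\end{bmatrix}&\succ0,
\label{eq:lmib}\\
\begin{bmatrix}
\Psi_i-\diag(E_i,0)&J_i&0\\
J_i^\top&-\bar E_i-F_i&H_i^\top\\
0&H_i&-I
\end{bmatrix}&\prec0,\label{eq:lmic}\\
F_i&\preceq S_i,\label{eq:lmid}\\
\sum_{j:\,i\in\N_j}S_{ji}&\preceq0.\label{eq:lmie}
\end{align}
\end{subequations}
Then \eqref{eq:cert} holds with
\[
P_i=E_i^{-1},\qquad K_i=Y_iE_{\N_i}^{-1},\qquad
\Theta_i=E_{\N_i}^{-1}F_iE_{\N_i}^{-1}.
\]
\end{thm}

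\begin{proof}
Fix $i$ and a neighborhood state $\xi\ne0$. Let $x_i^+=(A_i+B_iK_i)\xi$ be the
next state and $y_i=(C_{y,i}+D_{y,i}K_i)\xi$ the output, and set
\[
p=P_ix_i^+,\qquad
r=\begin{bmatrix}I&\tilde\Delta_i\end{bmatrix}^\top p,\qquad
v=E_{\N_i}^{-1}\xi .
\]
Then $H_iv=y_i$, and \eqref{eq:lft} gives $r^\top J_iv=p^\top x_i^+$. Evaluating
\eqref{eq:lmic} at the nonzero vector $(r,v,y_i)$ therefore yields
\begin{equation}\label{eq:key}
\begin{aligned}
0&>r^\top\Psi_ir+\bigl(2p^\top x_i^+-p^\top E_ip\bigr)
   -v^\top(\bar E_i+F_i)v+\bigl(2|y_i|^2-|y_i|^2\bigr)\\
 &=r^\top\Psi_ir+(x_i^+)^\top P_ix_i^+-\xi^\top(\bar P_i+\Theta_i)\xi+|y_i|^2 ,
\end{aligned}
\end{equation}
where we used $E_ip=x_i^+$ and $E_{\N_i}^{-1}\bar E_iE_{\N_i}^{-1}=\bar P_i$.
Since $r^\top\Psi_ir\ge0$ by \eqref{eq:valid}, this proves \eqref{eq:certa}.

Multiplying \eqref{eq:lmib} by
$\begin{bmatrix}I&-B_{d,i}^\top P_i\end{bmatrix}$ on the left and by its
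transpose on the right gives $\Phi_i\succ B_{d,i}^\top P_iB_{d,i}$. With
\eqref{eq:lmia}, this proves \eqref{eq:certb}.

Finally, for a global state $x$, put $w_j=P_jx_j$. By \eqref{eq:lmid} and
\eqref{eq:lmie},
\[
\sum_ix_{\N_i}^\top\Theta_ix_{\N_i}
=\sum_iw_{\N_i}^\top F_iw_{\N_i}
\le\sum_i\sum_{j\in\N_i}w_j^\top S_{ij}w_j
=\sum_jw_j^\top\Bigl(\sum_{i:\,j\in\N_i}S_{ij}\Bigr)w_j\le0,
\]
which proves \eqref{eq:certc}.
\end{proof}

By Lemma~\ref{lem:h2}, the gains $K_i$ stabilize the network with squared
$\mathcal{H}_2$ norm below $\sum_i\gamma_i^2$.

\begin{rem}
The proof uses $\tilde\Delta_i$ only through \eqref{eq:lft} and
\eqref{eq:valid}. The same certificate therefore works for every model
\eqref{eq:lft} whose $\tilde\Delta_i$ satisfy \eqref{eq:valid}. This includes
the whole combined uncertainty set of \citet{NT}, which is defined by requiring
\eqref{eq:valid} for all multipliers \eqref{eq:mult}.
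\end{rem}

\subsection{The Coupling Constraint on Directed Graphs}

It remains to compare Theorem~\ref{thm:main} with the original statement. In
place of \eqref{eq:lmie}, \citet{NT} impose
\begin{equation}\label{eq:orig}
\sum_{j\in\N_i}T_iW_j^\top S_jW_jT_i^\top\preceq0 .
\end{equation}
The summand equals $S_{ji}$ if $i\in\N_j$, and is zero otherwise. For
bidirectional couplings, such as those of their power system example,
\eqref{eq:orig} and \eqref{eq:lmie} are thus the same constraint. In every other
case, the original statement is either vacuous or false.

\begin{prop}\label{prop:oneway}
Suppose that $b\in\N_a$ but $a\notin\N_b$ for some $a,b\in\V$. If the system
\eqref{eq:lmia}--\eqref{eq:lmid}, \eqref{eq:orig}, $i\in\V$, is feasible, then
it has a solution for which $\Theta_i=E_{\N_i}^{-1}F_iE_{\N_i}^{-1}$ violates
\eqref{eq:certc}.
\end{prop}

\begin{proof}
Given a solution and $t>0$, add $tI$ to the diagonal block indexed by $b$ in
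both $F_a$ and $S_a$. This preserves \eqref{eq:lmia}--\eqref{eq:lmid}. It also
preserves \eqref{eq:orig}, in which $S_{ab}$ does not occur because
$a\notin\N_b$. The left-hand side of \eqref{eq:certc} increases by
$tT_b^\top E_b^{-2}T_b$, so \eqref{eq:certc} fails for large $t$.
\end{proof}

The correction requires no new communication links. Constraint \eqref{eq:lmie}
involves only agents that share a coupling with $i$, and \citet{NT} already
assume two-way communication between such agents.

\section{Numerical Example}

The failure in Proposition~\ref{prop:oneway} can cost stability itself. Take
three scalar subsystems on a directed cycle, with $x_{\N_i}=(x_{i-1},x_i)$ and
indices modulo $3$. Let
\begin{gather*}
A_i'=\begin{bmatrix}2&0\end{bmatrix},\qquad
C_{z,i}=\begin{bmatrix}1&0\end{bmatrix},\qquad
C_{y,i}=\begin{bmatrix}0&\tfrac12\end{bmatrix},\\
B_i'=B_{d,i}=B_{w,i}=1,\qquad D_{z,i}=D_{y,i}=0,\qquad
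\Delta_i=0,\qquad\bar\delta_i=\tfrac12 .
\end{gather*}
Use any disturbance-free experiment, with $\Pi_i=\diag(-I,1)$. As the network is
fully actuated, the input-state data can be chosen to have full row rank, so the
additional assumptions of \citet{NT} hold as well.

Choose $E_i=\lambda_i=1$, $\Phi_i=\gamma_i=2$, $Y_i=0$ and
$F_i=S_i=\diag(10,0)$. Conditions \eqref{eq:lmia}, \eqref{eq:lmib} and
\eqref{eq:lmid} hold, and the left-hand side of \eqref{eq:orig} is $S_{ii}=0$.
At $\tau_i=0$, the quadratic form of \eqref{eq:lmic} in the variables
$(p,q,v_1,v_2,\eta)$ is
\[
-\tfrac12(p-4v_1)^2-(q-v_1)^2-v_1^2-(v_2^2-v_2\eta+\eta^2).
\]
This is negative definite, so \eqref{eq:lmic} holds for all small $\tau_i>0$.
The original LMIs are therefore satisfied. However, $K_i=0$, and the undisturbed
closed loop $x_i^{k+1}=2x_{i-1}^k$ is unstable. The corrected constraint
\eqref{eq:lmie} rejects this solution, since $S_{ii}+S_{i+1,i}=10$.

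\section{Conclusion}

Evaluated at a suitable vector, the synthesis LMI of \citet{NT} is the local
Lyapunov inequality plus a nonnegative multiplier term. Together with a trace
bound and an exchange of two sums, this proves their synthesis theorem as stated
for bidirectional couplings, and with one corrected index set for all directed
couplings.

\end{document}
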